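# Lower Bounds for a Network Design Problem with Crossing Supermodular Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove inapproximability results for directed network design, where one has to choose a cheapest arc set with at least $f(S)$ arcs leaving each vertex set $S$. Melkonian and Tardos gave a 2-approximation algorithm for crossing supermodular $f$. The problem is known to be APX-hard, but to our knowledge only with constants that are unspecified or very close to 1.

We show that for every $\epsilon>0$ it is NP-hard to achieve the factor $13/12-\epsilon$, already for Strong Connectivity with arc costs 0 and 1. If parallel arcs are allowed, the same bound holds for $f(S)=k$ with any fixed $k\ge1$, and for $f(S)=\max(|S|,k)$ with any fixed $k\ge2$. For a general crossing supermodular function given by a value oracle, we prove a larger bound without any complexity assumption. Even with unit costs, a randomized algorithm with factor $9/8-\epsilon$ needs $\exp(\Omega(\epsilon^2\sqrt N))$ queries on graphs with $N$ vertices.

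**Keywords:** Network design problems; Crossing supermodular functions; Strong connectivity; Hardness of approximation; Query complexity.

## 1 Introduction

Let $G=(V,E)$ be a directed graph with nonnegative arc costs $c_e$, and let $\delta_G(S)$ be the set of its arcs that leave $S$. We study the integer program

$$\text{minimize } \sum_{e\in E}c_ex_e \tag{1}$$

subject to

$$
\begin{aligned}
x(\delta_G(S))&\ge f(S), &&\text{for each } \emptyset\ne S\subset V,\\
x_e&\in\{0,1\}, &&\text{for each } e\in E.
\end{aligned}
$$

The requirement function $f$ is integer valued and *crossing supermodular*, that is,

$$f(A)+f(B)\le f(A\cap B)+f(A\cup B)\quad\text{whenever } A\cap B\ne\emptyset \text{ and } A\cup B\ne V. \tag{2}$$

Formulas for $f$ always refer to nonempty proper subsets, and $f(\emptyset)=f(V)=0$.

The choice $f(S)=1$ gives the Strong Connectivity problem, and $f(S)=k$ gives the minimum cost $k$-arc-connected subgraph problem. Frederickson and JáJá [6] and Khuller and Vishkin [15] obtained the factor 2 for these cases. Frank [5] solved (1) exactly when $f$ is *intersecting* supermodular, meaning that the inequality in (2) also holds when $A\cup B=V$. Melkonian and Tardos [17] applied Frank's result twice to get the factor 2 for every crossing supermodular function. They also drew attention to requirements that are convex functions of $|S|$, with $k$ and $\max(|S|,k)$ as examples.

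Several limits of the linear programming approach are known. Building on Jain [12], Melkonian and Tardos proved that a nonzero basic solution of the LP relaxation has a coordinate of value at least $1/4$. Gabow [7] showed that the right constant is $1/3$. Laekhanukit, Oveis Gharan and Singh [16] showed that the integrality gap is at least $3/2$.

Much less is known about the limits of arbitrary algorithms. Khuller, Raghavachari and Young [14] proved that Strong Connectivity is MAX SNP-hard even with unit costs; see also [1], and see [9] for recent algorithms in the unit cost case. Gabow, Goemans, Tardos and Williamson [8] proved hardness $1+c/k$, for some constant $c>0$, for the unit cost $k$-connected subgraph problem. We know of no hardness factor for (1) that is appreciably larger than 1. For comparison, the bound of Karpinski, Lampis and Schmied [13] for the asymmetric traveling salesman problem is $75/74$.

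We give two main lower bounds. The first is that, unless P=NP, no polynomial time algorithm approximates Strong Connectivity with costs 0 and 1 within $13/12-\epsilon$. With parallel arcs, the bound extends to both examples of [17]: to $f(S)=k$ for each $k\ge1$, and to $f(S)=\max(|S|,k)$ for each $k\ge2$. For $k=1$ the second example can be solved exactly. A variant of the reduction gives hardness $21/20-\epsilon$ for covering a cross-free family.

The second bound concerns the general problem, where $f$ is given by an oracle that returns $f(S)$ for a queried set $S$. The factor 2 of [17] can be achieved with polynomially many queries. We show that the factor $9/8-\epsilon$ cannot, even with unit costs and unlimited computation between queries. Neither of our bounds matches the factor 2.

Both results use the same device. As in the classical reduction of Even, Itai and Shamir [3], a Boolean variable is represented by a choice between two parallel paths. We arrange that no other arc leaves the cuts that force this choice. A variable can then occur arbitrarily often, and we avoid the loss that comes from reducing to bounded occurrence instances.

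The first result combines this device with Håstad's theorem on linear equations [10] and a six-vertex gadget. The second combines it with the $3/4$ query lower bound of Mirrokni, Schapira and Vondrák [18] for two-player submodular welfare. We include a proof of the integer version of that bound which we need, using the quadratic perturbation of Feige, Mirrokni and Vondrák [4].

Section 2 treats Strong Connectivity, and Section 3 treats the other explicit requirements. The oracle lower bound is proved in Section 4. Section 5 lists some open problems.

## 2 The 13/12 Lower Bound for Strong Connectivity

**Theorem 1** *For every $\epsilon>0$, it is NP-hard to approximate the Strong Connectivity problem within a factor of $13/12-\epsilon$, even in simple digraphs with arc costs 0 and 1.*

We reduce from the following problem.

**Theorem 2 (Håstad [10])** *Consider systems of $m$ linear equations modulo 2, each on exactly three distinct variables. Let $\sigma$ be the largest number of equations that can be satisfied simultaneously. For every fixed $0<\eta<1/4$, it is NP-hard to distinguish $\sigma\ge(1-\eta)m$ from $\sigma\le(1/2+\eta)m$.*

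Fix such a system with variables $v_1,\dots,v_n$, each of which occurs in some equation. The proof has three steps.

- We construct a graph $G$ and single out a family of *critical* vertex sets.
- We turn a best assignment into a strongly connected spanning subgraph of cost $21m-3\sigma$.
- We show that no cheaper arc set can even leave all the critical sets.

We start with the construction. There are eight ways to choose one literal of each variable of an equation. Exactly four of these *triples* have the property that the equation holds if and only if an even number of their literals are false. Any two of the four differ in exactly two signs.

Under an assignment that satisfies the equation, its four triples have $0,2,2,2$ false literals, in some order. Under an assignment that violates it, they have $1,1,1,3$.

For each of the $4m$ triples $(\ell_1,\ell_2,\ell_3)$ create a *gadget* with six new vertices $u_1,u_2,u_3,d_1,d_2,d_3$. Both $u_i$ and $d_i$ are labeled by $\ell_i$. The gadget has six *cross arcs* $u_i\to d_j$, $i\ne j$, each of cost 1.

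Next create vertices $r=p_0,p_1,\dots,p_{2n}=t$. *Stage* $i$ consists of two directed paths from $p_{i-1}$ to $p_i$, called *tracks*. For $1\le i\le n$, stages $i$ and $n+i$ each have one track for each literal of $v_i$.

- In stage $i$, the inner vertices of the track of $\ell$ are all the $d$-vertices labeled $\ell$, in any order. A track arc costs 1 if it enters a $d$-vertex, and 0 otherwise.
- In stage $n+i$, the inner vertices of the track of $\ell$ are all the $u$-vertices labeled $\ell$, in any order. A track arc costs 1 if it leaves a $u$-vertex, and 0 otherwise.

Finally add the following arcs of cost 0: the arc $t\to r$, an arc $t\to u$ for every $u$-vertex, and an arc $d\to r$ for every $d$-vertex. This completes $G$.

The arcs of cost 1 are exactly those that enter a $d$-vertex or leave a $u$-vertex. We *charge* such an arc to the gadget of that vertex. Each of them is charged to exactly one gadget.

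A *front* of stage $i$ is a set that consists of $p_0,\dots,p_{i-1}$, all inner vertices of earlier stages, and an initial segment of the inner vertices of each track of stage $i$. A segment may be empty or may contain all inner vertices of its track.

The *critical* sets are the fronts, the sets $\{u\}$ for all $u$-vertices, and the sets $V\setminus\{d\}$ for all $d$-vertices. An arc set *covers* $S$ if it contains an arc leaving $S$.

**Lemma 1** *An arc set $F$ covers all fronts of a stage if and only if it contains a whole track of that stage.*

**Proof:** A front contains $r$ and does not contain $t$. If it contains a $u$-vertex, then it contains all $d$-vertices. Hence only track arcs can leave it, and exactly one arc of each track of its stage does. So a whole track covers all fronts of its stage. Conversely, if $F$ misses an arc on each of the two tracks, then the front left by these two arcs is not covered. □

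**Lemma 2** *$G$ has a strongly connected spanning subgraph of cost $21m-3\sigma$.*

**Proof:** Take an assignment that satisfies $\sigma$ equations. Choose all arcs of cost 0, and in each stage choose the track of the true literal. In each gadget choose cross arcs as follows.

- If no literal is false, choose none.
- If one or two literals are false, take positions $i\ne j$ that include the false ones, and choose $u_i\to d_j$ and $u_j\to d_i$.
- If all three are false, choose $u_1\to d_2$, $u_2\to d_3$ and $u_3\to d_1$.

The chosen tracks and the arc $t\to r$ form a cycle through all the $p_i$ and all vertices with true labels. Every other vertex is an end of a chosen cross arc $u\to d$, so it lies on the path $t\to u\to d\to r$. Thus the subgraph is strongly connected.

Table 1 gives the cost charged to a gadget.

*Table 1: Cost charged to a gadget*

| false literals | 0 | 1 | 2 | 3 |
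|---|---|---|---|---|
| track arcs | 6 | 4 | 2 | 0 |
| cross arcs | 0 | 2 | 2 | 3 |
| total | 6 | 6 | 4 | 3 |

A satisfied equation costs $6+4+4+4=18$, and a violated one costs $6+6+6+3=21$. □

The converse needs more care, because nothing forces stages $i$ and $n+i$ to select the same literal. We show that disagreement does not help.

**Lemma 3** *Every arc set $F$ that covers all critical sets has cost at least $21m-3\sigma$.*

**Proof:** By Lemma 1 we can select in each stage a track contained in $F$. Declaring the selected literals true gives an assignment $\alpha$ from the first $n$ stages and an assignment $\beta$ from the last $n$ stages. Call a gadget vertex *open* if it is not on a selected track.

Consider one gadget. Let $O$ be its set of open vertices, and let $\nu$ be the size of a maximum matching of cross arcs with both ends in $O$. We claim that

$$\text{at least } 6-\nu \text{ arcs of } F \text{ are charged to this gadget.} \tag{3}$$

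The selected tracks contribute $6-|O|$ arcs. In addition, $F$ has an arc leaving each open $u$-vertex and an arc entering each open $d$-vertex. Take a maximal matching among the cross arcs of $F$ with both ends in $O$, and let $\mu\le\nu$ be its size. By maximality, no arc serves two of the $|O|-2\mu$ unmatched open vertices. So there are at least $\mu+(|O|-2\mu)\ge|O|-\nu$ additional arcs, which proves (3).

Now fix an equation, and let $\nu^*$ be the sum of $\nu$ over its four gadgets. By (3), the equation is charged at least $24-\nu^*$.

Call a variable *split* if $\alpha$ and $\beta$ disagree on it. If the variable in position $i$ is not split, then either both or neither of $u_i,d_i$ are open. If it is split, then exactly one of them is open. In either situation, changing the sign of the literal exchanges the two possibilities. Moreover, in any two positions the four triples show each pair of signs exactly once.

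We bound $\nu^*$ according to the number of split variables in the equation. In Cases 2–4 we only use that $\nu$ is at most the smaller of the numbers of open $u$-vertices and open $d$-vertices.

*Case 1: No variable is split.* A gadget with $0,1,2,3$ false literals has $\nu=0,0,2,3$, respectively. So $\nu^*=6$ if $\alpha$ satisfies the equation, and $\nu^*=3$ otherwise.

*Case 2: One variable is split.* Here $\nu$ is at most the number of positions in which both vertices are open. Each of the two unsplit positions has this property in two gadgets. So $\nu^*\le4$.

*Case 3: Two variables are split.* The unsplit position contributes 1 to the bound in two gadgets. The split positions together contribute 1 when one has an open $u$-vertex and the other an open $d$-vertex, and 0 otherwise. The former happens in two gadgets. So $\nu^*\le4$.

*Case 4: All three variables are split.* Each gadget has three open vertices, so $\nu\le1$ and $\nu^*\le4$.

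Define a random assignment that agrees with $\alpha$ on the unsplit variables and gives the split variables independent uniform values. Let $\pi$ be the probability that it satisfies our equation. In Case 1 we have $24-\nu^*=21-3\pi$. In the other cases $\pi=1/2$, and $24-\nu^*\ge20>21-3\pi$.

The probabilities $\pi$ of all the equations sum to at most $\sigma$. Summing the charges therefore gives the lemma. □

**Proof of Theorem 1:** A strongly connected spanning subgraph covers every critical set. By Lemmas 2 and 3, the optimum is exactly $21m-3\sigma$. By Theorem 2, it is NP-hard to distinguish an optimum of at most $(18+3\eta)m$ from an optimum of at least $(39/2-3\eta)m$. The ratio of these values tends to $13/12$ as $\eta\to0$. □

## 3 Cardinality Requirements and Cross-free Families

Lemma 3 uses only the critical sets, while Lemma 2 covers all nonempty proper sets. This difference lets us change the requirement function.

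**Lemma 4** *Let $H$ be a digraph on $V$ such that $|\delta_H(S)|\ge f(S)-1$ for all $\emptyset\ne S\subset V$, with equality for the critical sets. If the arcs of $H$ are added to $G$ at cost 0, then the optimum of (1) is $21m-3\sigma$.*

**Proof:** The subgraph of Lemma 2 together with $H$ is feasible. Conversely, a feasible solution must cover each critical set by an arc of $G$, so Lemma 3 applies. □

**Theorem 3** *Let $\epsilon>0$. In digraphs with parallel arcs and costs 0 and 1, it is NP-hard to approximate (1) within $13/12-\epsilon$ in each of the following cases:*

- *$f(S)=k$, for any fixed $k\ge1$;*
- *$f(S)=\max(|S|,k)$, for any fixed $k\ge2$.*

**Proof:** For $f(S)=k$, consider the digraph with the arc $r\to t$, the arcs $y\to r$ for $y\ne r$, and the arcs $t\to y$ for $y\ne t$. It is strongly connected, and exactly one of its arcs leaves each critical set. Let $H$ consist of $k-1$ copies of it, and apply Lemma 4.

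For $f(S)=\max(|S|,k)$, first add $k-1$ new vertices to $G$. Join each of them to $r$ by arcs of cost 0 in both directions, and put them in every front. Lemmas 1–4 remain valid with the same proofs. Let $R$ consist of $r$ and the new vertices, so that $|R|=k$, and let $N=|V|>k$. Let $H$ consist of

- one arc $y\to t$ for each $y\notin\{r,t\}$;
- $k-2$ arcs $y\to r$ for each $y\notin R\cup\{t\}$;
- $N-2$ arcs $t\to y$ for each $y\ne t$;
- $N$ arcs in each direction between $r$ and each other vertex of $R$.

We check the inequality of Lemma 4. If $t\in S$, then $|\delta_H(S)|\ge N-2\ge f(S)-1$. If $t\notin S$, there are three possibilities.

1. If $S$ contains some but not all of $R$, then $|\delta_H(S)|\ge N$.
2. If $S\supseteq R$, then $|\delta_H(S)|=|S|-1=f(S)-1$.
3. If $S\cap R=\emptyset$, then $|\delta_H(S)|=(k-1)|S|\ge f(S)-1$.

Equality holds for the fronts by item 2, and for the sets $\{u\}$ by item 3. It holds for $V\setminus\{d\}$ because exactly $N-2$ arcs of $H$ enter $d$.

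In both cases the optimum is $21m-3\sigma$, and we conclude as in Theorem 1. □

The restriction $k\ge2$ in the second case is necessary unless P=NP. For $k=1$, reversing all arcs gives the requirement $|V|-|S|$ on the nonempty sets $S$. This function is intersecting supermodular, so Frank's theorem [5] applies.

Two sets *cross* if neither contains the other, they intersect, and their union is not $V$. Families without crossing pairs describe the basic solutions in [17], and covering them is the subject of directed tree augmentation [19]. Our fronts do cross, but this can be avoided at the price of a smaller constant.

**Theorem 4** *For every $\epsilon>0$, it is NP-hard to approximate within $21/20-\epsilon$ the minimum cost of an arc set that covers an explicitly listed cross-free family.*

**Proof:** Start with the graph $G$ of Section 2. The two tracks of stage $i$ have the same number $L_i$ of inner vertices, and each costs $L_i$. There are $24m$ gadget vertices, so $\sum_iL_i=12m$.

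Lengthen the first track of stage $i$ by a new last arc, and the second track by a new first arc. Call these two arcs *gates*, and give each of them cost $L_i$.

Keep only those fronts of the new graph whose segment on the second track is empty, or whose segment on the first track contains all its inner vertices. Over all stages these fronts form a chain. Together with the sets $\{u\}$ and $V\setminus\{d\}$, they form a cross-free family.

Let $F$ cover this family, and consider a stage. If $F$ omits one gate, then the retained fronts force it to contain the whole other track. If $F$ contains both gates, then we can drop the second gate and complete the first track. This does not increase the cost, and the family is still covered.

So we may assume that $F$ contains a whole track, including its gate, in every stage. The arcs of $F$ other than gates then correspond to a cover of all critical sets of $G$. By Lemma 3, the cost of $F$ is at least $12m+21m-3\sigma$. The solution of Lemma 2, with the gates of its chosen tracks, attains this value.

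By Theorem 2, it is NP-hard to distinguish an optimum of at most $(30+3\eta)m$ from an optimum of at least $(63/2-3\eta)m$. The ratio tends to $21/20$. □

## 4 The 9/8 Lower Bound in the Oracle Model

In this section the algorithm is given the graph, but it learns about $f$ only by asking for values $f(S)$.

**Theorem 5** *Fix $0<\epsilon<1/8$. Suppose that a randomized algorithm returns, with probability at least $2/3$, a feasible solution of cost at most $9/8-\epsilon$ times the optimum, on every feasible instance of (1) with a simple digraph, unit costs and a crossing supermodular $f$. Then for infinitely many $N$, its worst-case number of queries on graphs with $N$ vertices is $\exp(\Omega(\epsilon^2\sqrt N))$.*

The outline of the proof is as follows.

- We keep the tracks of Section 2, but replace the gadgets by requirements derived from a submodular function $h$.
- We show that the optimum is a constant minus $\max_X\,(h(X)+h(\overline X))$.
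- We give functions $h$ that are hard to tell apart, but for which these maxima differ by a factor close to $4/3$.

Let $n$ be even and $I=\{1,\dots,n\}$. Call $h:2^I\to Z$ *admissible* if it is nondecreasing and submodular, $h(\emptyset)=0$, $h(I)=n^2$, and $h(\{i\})\le2n$ for all $i$.

Let $\Lambda=I\times\{0,1\}$, and for $Y\subseteq\Lambda$ put

$$\rho(Y)=h(\{i:(i,0)\in Y\})+h(\{i:(i,1)\in Y\}).$$

For admissible $h$, the function $\rho$ is nondecreasing and submodular. Write $K=\rho(\Lambda)=2n^2$.

The graph $G$ does not depend on $h$. It has vertices $r=p_0,\dots,p_n=t$. For each $\ell=(i,b)\in\Lambda$ it has a track from $p_{i-1}$ to $p_i$ with $2n$ new inner vertices. It also has a vertex $w_\ell$, with a *supply arc* from $w_\ell$ to each inner vertex of track $\ell$. Finally there is a vertex $z$, incident to no arc of $G$. All arcs have cost 1, and the number of vertices is $N=4n^2+3n+2$.

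Fronts are defined as before, and contain neither $z$ nor any $w_\ell$. No supply arc leaves a front, so Lemma 1 still holds.

To define the requirements we use an auxiliary digraph $H$, whose arcs are not part of $G$. It consists of

- $K-1$ arcs $r\to t$;
- $K-1$ arcs $t\to d$ for each inner vertex $d$;
- $K$ arcs $t\to y$ for each $y\ne t$ that is not an inner vertex;
- $K$ arcs $y\to r$ for each $y\ne r$ that lies on a track;
- $K$ arcs $w_\ell\to z$ for each $\ell\in\Lambda$.

Put $\psi(S)=\rho(\{\ell:w_\ell\notin S\})$ if $z\in S$, and $\psi(S)=0$ otherwise. The requirement function is

$$f_h(S)=K-|\delta_H(S)|-\psi(S). \tag{4}$$

**Lemma 5** *For admissible $h$, the function $f_h$ is crossing supermodular.*

**Proof:** We first check that $\psi(A)+\psi(B)\ge\psi(A\cap B)+\psi(A\cup B)$. If both sets contain $z$, this follows from the submodularity of $\rho$. If neither does, all terms vanish. If only $A$ does, the inequality reads $\psi(A)\ge\psi(A\cup B)$, which holds because $\rho$ is nondecreasing.

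The cut function of $H$ is also submodular, so the right side of (4) is supermodular. All four sets in (2) are nonempty and proper, so (4) applies to each of them. □

**Lemma 6** *For admissible $h$, an arc set $F$ is feasible for $f_h$ if and only if*

1. *it contains a whole track of every stage;*
2. *it contains an arc entering every inner vertex;*
3. *for every $Y\subseteq\Lambda$, it contains at least $K-\rho(\Lambda\setminus Y)$ supply arcs with tails in $\{w_\ell:\ell\in Y\}$.*

**Proof:** By (4), every front has requirement 1, and so does $V\setminus\{d\}$ for every inner vertex $d$. The set $\{z\}\cup\{w_\ell:\ell\in Y\}$ has requirement $K-\rho(\Lambda\setminus Y)$. So the conditions are necessary.

For sufficiency, consider a nonempty proper set $S$.

*Case 1: $t\in S$.* If $V\setminus S$ contains a vertex that is not inner, or contains two inner vertices, then $|\delta_H(S)|\ge K$ and $f_h(S)\le0$. Otherwise $S=V\setminus\{d\}$ for an inner vertex $d$, and condition 2 applies.

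*Case 2: $t\notin S$, and $S$ contains a vertex of some track.* If $r\notin S$, then $|\delta_H(S)|\ge K$. If $r\in S$, then $f_h(S)\le1$, and the path from $r$ to $t$ given by condition 1 leaves $S$.

*Case 3: $S$ contains no vertex of any track.* If $z\notin S$, then $S$ contains some $w_\ell$, and $|\delta_H(S)|\ge K$. If $z\in S$, then condition 3 applies. □

**Lemma 7** *For admissible $h$, the optimum of (1) with requirement $f_h$ is*

$$\mathrm{OPT}(h)=6n^2+n-\max_{X\subseteq I}\big(h(X)+h(I\setminus X)\big).$$

**Proof:** Let $F$ be feasible. Select a whole track of $F$ in each stage, and let $T\subset\Lambda$ be the set of selected tracks. By Lemma 6, $F$ contains the following three disjoint groups of arcs:

- the $n(2n+1)$ arcs of the selected tracks;
- at least $2n^2$ arcs entering inner vertices of the other tracks;
- at least $K-\rho(\Lambda\setminus T)$ supply arcs entering inner vertices of the selected tracks.

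Hence

$$|F|\ge6n^2+n-\rho(\Lambda\setminus T). \tag{5}$$

Conversely, let $T$ consist of one track from each stage. Order $\Lambda$ so that the elements of $T$ come last, and let $y_\ell$ be the increase of $\rho$ when $\ell$ is added to its predecessors. This is the greedy vector of Edmonds [2]. Its entries are integers between 0 and $2n$, and

$$y(\Lambda)=K,\qquad y(T)=K-\rho(\Lambda\setminus T).$$

Submodularity gives $y(Y)\le\rho(Y)$ for all $Y$. Therefore $y(Y)=K-y(\Lambda\setminus Y)\ge K-\rho(\Lambda\setminus Y)$.

Choose the tracks in $T$, all $2n$ supply arcs of each $\ell\notin T$, and $y_\ell$ supply arcs of each $\ell\in T$. This set satisfies the conditions of Lemma 6 and attains equality in (5).

As $T$ varies, $\rho(\Lambda\setminus T)$ takes exactly the values $h(X)+h(I\setminus X)$ for $X\subseteq I$. □

We now define the functions that are hard to distinguish, following the idea of [4, 18]. Let $\tau$ be an integer with $1\le\tau\le n/2$, and let $\varphi(a)=(\max(|a|-\tau,0))^2$. For $A\subset I$ with $|A|=n/2$, put

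$$h_0(X)=2n|X|-|X|^2,\qquad h_A(X)=h_0(X)+\varphi\big(|X\cap A|-|X\setminus A|\big).$$

**Lemma 8** *The functions $h_0$ and $h_A$ are admissible, and*

$$\mathrm{OPT}(h_0)=\tfrac92n^2+n,\qquad \mathrm{OPT}(h_A)\le4n^2+2n\tau+n.$$

**Proof:** For distinct $i,j\notin X$, consider

$$h(X\cup\{i,j\})-h(X\cup\{i\})-h(X\cup\{j\})+h(X).$$

For $h_0$ this equals $-2$. The term $\varphi$ changes it by plus or minus a second difference $\varphi(a+1)-2\varphi(a)+\varphi(a-1)$, which lies between 0 and 2. So both functions are submodular.

Both functions satisfy $h(\emptyset)=0$, $h(\{i\})=2n-1$, $h(I\setminus\{i\})=n^2-1$ and $h(I)=n^2$. By submodularity, adding a new element $i$ to any set increases $h$ by at least $h(I)-h(I\setminus\{i\})=1$. So both are admissible.

Next,

$$h_0(X)+h_0(I\setminus X)=2n^2-|X|^2-(n-|X|)^2,$$

and the maximum of this expression is $3n^2/2$. On the other hand,

$$h_A(A)=h_A(I\setminus A)=\tfrac34n^2+(n/2-\tau)^2\ge n^2-n\tau.$$

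The claims now follow from Lemma 7. □

**Proof of Theorem 5:** Take $\tau=\lceil\epsilon n\rceil$. Since $9/(8+4\epsilon)>9/8-\epsilon$, Lemma 8 shows that for all large even $n$ and all $A$,

$$(9/8-\epsilon)\,\mathrm{OPT}(h_A)<\mathrm{OPT}(h_0). \tag{6}$$

Choose $A$ uniformly among the subsets of $I$ of size $n/2$. For a fixed $X$, the values $h_A(X)$ and $h_0(X)$ differ only if $|X\cap A|$ deviates from its mean $|X|/2$ by more than $\tau/2$. Hoeffding's inequality for sampling without replacement [11] bounds the probability of a deviation of at least $\lambda$ by $2\exp(-2\lambda^2/|X|)$. So the values differ with probability at most $2\exp(-\epsilon^2n/2)$.

By (4), a value of $f_h$ depends on at most two values of $h$. A fixed query therefore distinguishes $f_{h_A}$ from $f_{h_0}$ with probability at most $4\exp(-\epsilon^2n/2)$.

Suppose that the algorithm makes at most $Q$ queries on $G$. Run it on $f_{h_0}$ and on $f_{h_A}$ with the same random bits. The queries of the first run do not depend on $A$, and the two runs coincide unless one of these queries distinguishes the functions. Thus the outputs differ with probability at most $4Q\exp(-\epsilon^2n/2)$.

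With probability at least $1/3$ both runs succeed. In that event the first output has cost at least $\mathrm{OPT}(h_0)$, and by (6) the second has smaller cost, so the outputs differ. It follows that

$$Q\ge\tfrac1{12}\exp(\epsilon^2n/2).$$

Since $N=4n^2+3n+2$, this proves the theorem. □

## 5 Concluding remarks

The best factor achievable for (1) with polynomially many value queries lies between $9/8$ and 2. Unless P=NP, the best polynomial time factor for Strong Connectivity lies between $13/12$ and 2. We have not determined either threshold, and our examples do not improve the lower bound of $3/2$ on the integrality gap [16].

Theorem 1 uses arcs of cost 0, so it gives no bound for Strong Connectivity with unit costs. It would be interesting to obtain a comparable constant there.

Theorem 3 covers the two convex functions of $|S|$ named in [17]. Its proof relies on their being linear over the sizes of the fronts. We leave open a classification of all convex functions of $|S|$.
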